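# SAFE DISCRETIZATIONS OF ROBUST MULTI-OBJECTIVE LINEAR SEMI-INFINITE PROGRAMS UNDER BALL UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many constraints of a feasible robust multi-objective linear semi-infinite program must be retained so that every weakly efficient solution of the reduced program satisfies all the constraints, with uncertainty radius $\alpha-\varepsilon$ in place of $\alpha$. The program has $m$ objective vectors whose convex hull misses the origin, $n$ variables confined to the unit ball, and normalized constraint data under ball uncertainty. We first show that, for fixed $m$, $O\big(n^{2/(m+1)}(\sqrt\alpha\,\varepsilon)^{-(m-1)}\big)$ constraints suffice, whatever the index set. We then prove that this is optimal up to a power of $\log(1/\varepsilon)$ when $m\ge2$, $\varepsilon$ is small, $\varepsilon\le\alpha\le1/2$ and $C\log(1/\varepsilon)\le n\le1/(\alpha\varepsilon)$. We also give a bound independent of $n$ in terms of the radius of robust feasibility, and we show that exponentially many constraints can be needed when there is no uncertainty.

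**Key words.** Linear semi-infinite programming, multi-objective optimization, robust optimization, discretization, radius of robust feasibility

**AMS subject classifications.** 90C29, 90C34, 90C17, 90C60

## 1. Introduction.

Let $T$ be a nonempty index set, and suppose that the data of each constraint $v_t^\top x\ge w_t$, $t\in T$, are only known to lie in the ball $\mathcal U_t=(\bar v_t,\bar w_t)+\alpha\mathbb B_{n+1}$. For $S\subset T$, consider the robust multi-objective program

$$(RP_\alpha^S)\qquad \operatorname*{V-min}_{x\in\mathbb B_n}\ \big(c_1^\top x,\dots,c_m^\top x\big)\quad\text{s.t.}\quad v_t^\top x\ge w_t,\ \ \forall (v_t,w_t)\in\mathcal U_t,\ t\in S.$$

Its feasible set is

$$X_\alpha(S):=\big\{x\in\mathbb B_n:\ \bar v_t^\top x-\bar w_t\ge\alpha\|(x,-1)\|,\ \forall t\in S\big\}.\tag{1.1}$$

We use (1.1) as a definition for negative $\alpha$ too. For $S=T$ this is the model with ball uncertainty of Goberna, Jeyakumar, Li and Vicente-Pérez [13]. When $\alpha>0$, the bound $x\in\mathbb B_n$ is itself the robust counterpart of the trivial inequality $0_n^\top x\ge-\sqrt2\alpha$. It is never discarded, so that the reduced programs have solutions. Throughout, we assume that

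$$\|(\bar v_t,\bar w_t)\|\le1\ \ \forall t\in T,\qquad X_\alpha(T)\ne\emptyset,\qquad 0_n\notin\operatorname{conv}\{c_1,\dots,c_m\}.\tag{1.2}$$

Without the last condition, every feasible point is weakly efficient.

Under a constraint qualification, [13, Theorem 3.3] certifies each robust weakly efficient solution by finitely many constraints, but these change from one solution to the next. In computations one fixes a single finite set $S$ and lets the decision maker choose among the solutions of $(RP_\alpha^S)$. That choice is not known in advance, so all of them should respect the discarded constraints.

**Definition 1.1. [Safe discretization]** *A set $S\subset T$ is* $\varepsilon$-safe *if every weakly efficient solution of $(RP_\alpha^S)$ belongs to $X_{\alpha-\varepsilon}(T)$.*

For one objective, the size of a good discretization is well understood. Helly's theorem reduces the problem to about $n$ constraints [5], greedy selection gives dimension-free coresets for related quadratic problems [8], and mesh-dependent rates are given in [16]. The exchange method of [4] terminates finitely, but the general bound in [15] is exponential in $n$. A multi-objective version of that method is studied in [7]. For several objectives, the known rates concern the objective space, where $O(\varepsilon^{-(m-1)/2})$ cuts approximate the Pareto front [2, 14]; see also [12] for parametric problems. They do not control the feasibility of the corresponding decisions. One can obtain a safe set by approximating the convex hull of all the data as in [6], at the cost of order $\varepsilon^{-n/2}$ constraints for fixed $n$.

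This leaves the following questions.

I. (*Size*) Is there always a safe set whose size is polynomial in $n$ and $1/\varepsilon$?

II. (*Sharpness*) What is the true dependence on $n$, $\varepsilon$ and $\alpha$?

III. (*Role of uncertainty*) Does the answer change when $\alpha=0$?

In Section 2 we show that, for $0<\alpha,\varepsilon\le1$, there is an $\varepsilon$-safe set of size at most a constant, depending only on $m$, times

$$n^{2/(m+1)}\big(\sqrt\alpha\,\varepsilon\big)^{-(m-1)}.\tag{1.3}$$

For two objectives this is $n^{2/3}/(\sqrt\alpha\,\varepsilon)$. In Section 3 we prove that (1.3) is also necessary, up to logarithmic factors, for $m\ge2$, small $\varepsilon$, $\varepsilon\le\alpha\le1/2$ and $C\log(1/\varepsilon)\le n\le1/(\alpha\varepsilon)$. So none of its three exponents can be improved, including the fractional power of $n$. The same construction shows that no polynomial bound exists for $\alpha=0$. Standard facts are collected in the appendix.

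## 2. Small safe discretizations.

In this section we construct safe sets in two stages. We first keep the constraints that certify a coarse net of solutions, and then add violated constraints one at a time.

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B_n$ for the closed unit ball, and put $k:=m-1$. The letter $C$ denotes positive constants that depend only on $m$. Let

$$\theta(x):=\|(x,-1)\|,\qquad g_t(x):=\bar v_t^\top x-\bar w_t-\alpha\theta(x).$$

In this section $0<\alpha,\varepsilon\le1$ and $\eta:=\sqrt\alpha\,\varepsilon$. Each $g_t$ is concave and $2$-Lipschitz.

Let $\Pi$ be the orthogonal projection onto $E:=\operatorname{span}\{c_1,\dots,c_m\}$, and let $\Sigma:=\{p\in E:\|p\|=2\}$. Define

$$G_S(p):=\min_{x\in X_\alpha(S)}\tfrac12\|\Pi x-p\|^2,\qquad p\in E.\tag{2.1}$$

This value increases with $S$, and $0\le G_S\le9/2$ on $\Sigma$. Parametrizing a convex surface by an outer sphere is Dudley's device [9]. The next lemma combines it with the usual growth property of strongly convex sets [17].

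**Lemma 2.1.** *Let $S\subset T$. For $p\in\Sigma$, problem (2.1) has a unique solution $x_S(p)$, and the following statements hold.*

(i) *$\frac12\|\Pi x-p\|^2\ge G_S(p)+\frac{\alpha}{24}\|x-x_S(p)\|^2$ for all $x\in X_\alpha(S)$.*

(ii) *$\|x_S(p)-x_S(p')\|\le\sqrt{3/\alpha}\,\|p-p'\|$ for all $p,p'\in\Sigma$.*

(iii) *Every weakly efficient solution of $(RP_\alpha^S)$ equals $x_S(p)$ for some $p\in\Sigma$.*

*Proof.* Let $x,x'\in X_\alpha(S)$ have midpoint $\bar x$, and put $r=\|x-x'\|$. The Hessian of $\theta$ is at least $\frac13$ times the identity on $\mathbb B_n$, so $g_t(\bar x)\ge\alpha r^2/24$ for $t\in S$. Also $\|\bar x\|\le1-r^2/8$. Hence $X_\alpha(S)$ contains the ball of radius $\alpha r^2/48$ about $\bar x$. If $x$ minimizes the linear function with gradient $c$ on $X_\alpha(S)$, it follows that

$$c^\top(x'-x)\ge\tfrac{\alpha}{24}\|c\|\,\|x'-x\|^2.\tag{2.2}$$

A point $x\in X_\alpha(S)$ solves (2.1) if and only if it minimizes the linear function with gradient $c=\Pi x-p$. For $p\in\Sigma$ we have $\|c\|\ge1$. So convexity and (2.2) give (i) and uniqueness.

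Adding the inequalities (2.2) for $x=x_S(p)$ and for $x'=x_S(p')$, we get

$$\tfrac{\alpha}{12}\|x-x'\|^2\le(p-p')^\top\Pi(x-x')-\|\Pi(x-x')\|^2\le\tfrac14\|p-p'\|^2,$$

which is (ii).

By Lemma A.1(i), a weakly efficient $x$ minimizes a linear function with gradient $c\in\operatorname{conv}\{c_1,\dots,c_m\}$, and $c\ne0_n$. Choose $s>0$ with $p:=\Pi x-sc\in\Sigma$. Then $x=x_S(p)$. □

If $S$ is not $\varepsilon$-safe, then by (iii) there are $p_0\in\Sigma$ and $t\in T$ with $g_t(x_S(p_0))<-\varepsilon$. We call the addition of any such $t$ to $S$ an *exchange step*.

**Proposition 2.2.** *Suppose that $G_T-G_{S_0}\le\Delta$ on $\Sigma$. Then every sequence of exchange steps starting from $S_0$ reaches an $\varepsilon$-safe set after at most $C\Delta\,\eta^{-(k+2)}$ steps.*

*Proof.* Consider a step with data $S,p_0,t$, and let $p\in\Sigma$ satisfy $\|p-p_0\|\le\eta/8$. Lemma 2.1(ii) gives $\|x_S(p)-x_S(p_0)\|\le\varepsilon/4$, so $g_t(x_S(p))<-\varepsilon/2$. Therefore $\|x_{S\cup\{t\}}(p)-x_S(p)\|\ge\varepsilon/4$, and Lemma 2.1(i) yields

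$$G_{S\cup\{t\}}(p)\ge G_S(p)+\eta^2/384.$$

By Lemma A.1(iii), the step raises the average of $G_S$ over $\Sigma$ by at least $\eta^{k+2}/C$. The total increase is at most $\Delta$. □

Taking $S_0=\emptyset$, we already obtain an $\varepsilon$-safe set with

$$|S|\le C\eta^{-(k+2)}.\tag{2.3}$$

To do better, we need a starting set with small $\Delta$. It is enough to check this on a net.

**Lemma 2.3.** *If $G_T-G_S\le\delta^2/2$ on a $\delta$-net of $\Sigma$, then $G_T-G_S\le2\delta^2$ on $\Sigma$.*

*Proof.* Given $p\in\Sigma$, take a net point $p_0$ with $\|p-p_0\|\le\delta$. Put $y=\Pi x_T(p_0)$ and $y'=\Pi x_S(p_0)$. The point $y'$ is the projection of $p_0$ onto the convex set $\Pi X_\alpha(S)$, which contains $y$. So $\|y-y'\|^2\le2(G_T-G_S)(p_0)\le\delta^2$. Moreover,

$$G_T(p)\le\tfrac12\|p-y\|^2\le G_T(p_0)+(p-p_0)^\top(p_0-y)+\tfrac12\delta^2.$$

The function $G_S$ is convex with gradient $p_0-y'$ at $p_0$, so

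$$G_S(p)\ge G_S(p_0)+(p-p_0)^\top(p_0-y').$$

Subtracting proves the claim. □

**Theorem 2.4. [Size of a safe discretization]** *Assume (1.2), and let $0<\alpha,\varepsilon\le1$. Then there is an $\varepsilon$-safe set $S$ with*

$$|S|\le C\,n^{2/(m+1)}\big(\sqrt\alpha\,\varepsilon\big)^{-(m-1)}.$$

*Proof.* Put $\delta:=n^{1/(k+2)}\eta$. If $\delta>1$, the claim follows from (2.3). Otherwise, take a $\delta$-net of $\Sigma$ with at most $C\delta^{-k}$ points. For a net point $p$, the compact convex sets

$$\big\{x\in\mathbb B_n:\ g_t(x)\ge0,\ \tfrac12\|\Pi x-p\|^2\le G_T(p)-\tfrac12\delta^2\big\},\qquad t\in T,$$

have no common point. By Helly's theorem, some $n+1$ or fewer of them have no common point. Let $S_0$ collect the corresponding indices over the whole net. By Lemma 2.3, Proposition 2.2 applies with $\Delta=2\delta^2$. The resulting safe set has at most

$$Cn\delta^{-k}+C\delta^2\eta^{-(k+2)}=2Cn^{2/(k+2)}\eta^{-k}$$

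elements. □

Theorem 2.4 uses no constraint qualification and no topology on $T$. If the program has a feasibility margin, we can also improve the dimension-free bound (2.3). Following [13], define the *radius of robust feasibility*, here relative to $\mathbb B_n$, by

$$\rho:=\sup\{\beta:X_\beta(T)\ne\emptyset\}.$$

It satisfies $\rho\le1$, and the supremum is attained by compactness. The first part of the next proof is the familiar greedy argument for coresets [8].

**Theorem 2.5. [Dimension-free bound]** *Assume (1.2), and let $0<\alpha<\rho$ and $0<\varepsilon\le1$. Then there is an $\varepsilon$-safe set $S$ with*

$$|S|\le C\big(\alpha(\rho-\alpha)\varepsilon\big)^{-4/(m+3)}\big(\sqrt\alpha\,\varepsilon\big)^{-(m-1)}.$$

*Proof.* Put $\gamma:=\rho-\alpha$ and take $\hat x\in X_\rho(T)$, so that $g_t(\hat x)\ge\gamma$ for all $t$. Fix $p\in\Sigma$ and $S\subset T$ with $D:=G_T(p)-G_S(p)>0$. Let $x=x_S(p)$ and $V=\sup_t(-g_t(x))>0$. By concavity,

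$$x+\tfrac{V}{V+\gamma}(\hat x-x)\in X_\alpha(T),$$

and hence $D\le9V/(2\gamma)$. Adding an index with $g_t(x)\le-V/2$ moves the solution by at least $V/4$. By Lemma 2.1(i), this reduces $D$ by at least $\alpha\gamma^2D^2/C$. So either $D$ becomes zero or $1/D$ grows by at least $\alpha\gamma^2/C$. For $\delta\le1$, it follows that $C/(\alpha\gamma^2\delta^2)$ indices achieve $D\le\delta^2/2$.

Doing this on a $\delta$-net and arguing as in Theorem 2.4, we get a safe set of size at most

$$C\alpha^{-1}\gamma^{-2}\delta^{-(k+2)}+C\delta^2\eta^{-(k+2)}.$$

Take $\delta=(\alpha\gamma\varepsilon)^{-2/(k+4)}\eta$ if this number is at most $1$, and use (2.3) otherwise. □

## 3. Sharpness of the bound.

In this section $m\ge2$. We build programs in which every safe set must contain a prescribed large family of constraints. Both of our lower bounds follow from the next statement.

**Proposition 3.1.** *There is $C_0=C_0(m)$ with the following property. Let $0\le\alpha\le1/2$ and $\varepsilon>0$. Let $1\le q\le J$, $H\ge\max\{J+1,2q+1\}$ and $n$ be integers such that*

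$$n\ge13kH\,2^{(k+2)q},\qquad H^{C_0}\max\big\{\varepsilon2^q,\ \alpha\varepsilon2^{(k+2)q},\ \sqrt\alpha\,\varepsilon2^J\big\}\le1.\tag{3.1}$$

*Then there is a program satisfying (1.2), with $T$ finite, in which every $\varepsilon$-safe set has at least $2^{kJ}4^q$ elements.*

We first describe a linear system, then attach a test point to each subsystem that omits a prescribed constraint, and finally realize the test points as efficient solutions.

### 3.1. An auxiliary linear system.

Put $L:=2^{kq}$, $M:=4^q$ and

$$\lambda:=\frac{2H}{H-1},\qquad \xi:=\frac1{200H},\qquad \tau:=\frac{\xi}{10kH^2},$$

$$K_1:=\frac{20}{\xi^2},\qquad K:=16(20+HK_1),\qquad P:=162H^2K.$$

Since $H\ge3$, we have $2<\lambda\le3$. Also $2/\lambda=1-1/H$ and $\lambda^J\le3\cdot2^J$.

A *cell* is an array $\omega=(\omega_{e,j})$ of signs $\pm1$, where $1\le e\le k$ and $0\le j<J$. Its entries with $j\ge q$ form its *box*. Its entries with $j<q$ form its *slot*, which we identify with an element of $\{1,\dots,L\}$. Each box thus contains one cell for each slot.

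By Lemma A.1(iv), we can assign to the boxes $B$ unit vectors $\psi_B\in\mathbb R^{12kH}$ with pairwise inner products at most $1/2$. For the cell $\omega$ with box $B$ and slot $i$, define

$$a_\omega:=\big(\mathbf e_i-\tfrac1L\mathbf 1\big)\otimes(1,\psi_B),\qquad b_\omega:=\mathbf e_i\otimes(1,-2\psi_B).$$

Here $\mathbf e_i$ is the $i$th unit vector of $\mathbb R^L$ and $\mathbf 1$ is the all-ones vector. The vectors $a_\omega$ of one box sum to zero, $\|a_\omega\|^2\le2$ and $\|b_\omega\|^2=5$. Moreover,

$$a_{\omega'}^\top b_\omega\ \begin{cases}=-(1-1/L)\le-1/2&\text{if }\omega'=\omega,\\ =1/L&\text{if }\omega'\ne\omega\text{ lies in the box of }\omega,\\ \ge-3/L&\text{otherwise.}\end{cases}\tag{3.2}$$

We call $\ell\in\{1,\dots,M\}$ a *layer*. A *block* is one of the $2M-1$ dyadic intervals of layers. Let $\mathcal D_\ell$ be the partition of $\{1,\dots,\ell-1\}$ into blocks given by the binary expansion of $\ell-1$. Then $|\mathcal D_\ell|\le H$, and each layer lies in at most $H$ blocks.

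The variables are

- scalars $\zeta_{e,j}$ for $1\le e\le k$ and $0\le j\le J$;
- a scalar $d_\ell$ and a vector $y_\ell\in\mathbb R^{L(12kH+1)}$ for each layer $\ell$;
- a scalar $o_D$ for each block $D$.

For $0\le j<J$ and $\sigma=\pm1$, put

$$F_{e,j}^\sigma:=1+\zeta_{e,j}-\sigma\lambda\zeta_{e,j+1}.$$

For each cell $\omega$, put

$$U_\omega:=10H\sum_{e}\sum_{0\le j<J}\big(F_{e,j}^{\omega_{e,j}}+\tau\big),\qquad V_\omega:=10H\sum_{e}\sum_{q\le j<J}\big(F_{e,j}^{\omega_{e,j}}+\tau\big).$$

Note that $V_\omega$ depends only on the box of $\omega$. Finally, define

$$\begin{aligned}O_{D,\ell}&:=o_D-d_\ell\qquad(\ell\in D),\\ W_{\omega,\ell}&:=a_\omega^\top y_\ell+\tfrac1L(V_\omega-d_\ell),\\ A_{\omega,\ell}&:=U_\omega-a_\omega^\top y_\ell-d_\ell+16\textstyle\sum_{D\in\mathcal D_\ell}o_D.\end{aligned}$$

Let $\{\phi_t\ge0,\ t\in T\}$ be the system formed by all the functions of types $F$, $O$, $W$ and $A$. We identify each function with its index. There are $2^{kJ}4^q$ constraints of type $W$, and these are the ones we shall force.

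The constraints $F$ fold a $k$-dimensional cube into $2^{kJ}$ cells. This device is familiar from deformed cubes [1, 11] and from [3]. The sum of $A_{\omega,\ell}$ and $W_{\omega,\ell}$ restricts $d_\ell$ in the single cell $\omega$. The $L$ constraints $W_{\cdot,\ell}$ of a box restrict $d_\ell$ in the whole box, but only if none of them is missing. The variables $o_D$ switch off the constraints $A$ in all layers after the first incomplete one.

### 3.2. Test points.

Fix a set $S\subset T$ that omits some constraint of type $W$. Let $T'$ consist of $S$ and all constraints of types $F$ and $O$. Put $\tau_t:=0$ for $t\in S$ and $\tau_t:=\tau$ for $t\in T'\setminus S$. Let

$$\Phi:=K\sum_\ell(1-d_\ell)^2+K_1\sum_Do_D^2+\sum_\ell\|y_\ell\|^2.$$

**Lemma 3.2.** *There is a point $(\zeta,d,o,y)$ with the following properties.*

(i) *$\phi_t\ge-\tau_t$ for all $t\in T'$, and $\phi_t\le-1/4$ for some $t$ of type $W$ or $A$.*

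(ii) *$|\zeta_{e,j}|\le1$ for all $e,j$, and $\Phi\le KM$.*

(iii) *Let $s\in[1/2,1]$ and $0\le\beta_j\le\lambda^{2j}$ be given. There are multipliers $\mu_t\ge0$, $t\in T'$, which vanish unless $\phi_t=-\tau_t$, such that*

$$\mathcal L:=\sum_{t\in T'}\mu_t\phi_t-\tfrac12\Phi-\tfrac12\sum_{e,j}\beta_j\zeta_{e,j}^2$$

*satisfies, at this point,*

$$\nabla_{(d,o,y)}\mathcal L=0,\qquad \partial\mathcal L/\partial\zeta_{e,j}=sP\lambda^{2j}\quad(j<J).$$

*The multiplier of each $F_{e,j}^\sigma$ is at most $2P\lambda^{2j}$, and the remaining multipliers sum to at most $KML$.*

*Proof.* Choose $W_{\omega,\ell}\notin S$ with $\ell$ minimal.

*Step 1: the variables $\zeta$.* Let $\tau_{e,j}$ be the number $\tau_t$ for $t=F_{e,j}^{\omega_{e,j}}$. Set

$$\zeta_{e,0}=0,\qquad\zeta_{e,j+1}=\omega_{e,j}(1+\zeta_{e,j}+\tau_{e,j})/\lambda.$$

By induction, $|\zeta_{e,j}|\le(2+\tau)/\lambda\le1-1/(2H)$. Therefore

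$$F_{e,j}^{\omega_{e,j}}=-\tau_{e,j},\qquad F_{e,j}^{-\omega_{e,j}}\ge2(1+\zeta_{e,j})\ge1/H.$$

Every summand in the functions $U$ and $V$ is thus nonnegative, and

$$0\le V_\omega\le U_\omega\le\xi,\qquad U_{\omega'}\ge10\ \text{ for }\omega'\ne\omega,\qquad V_{\omega'}\ge10\ \text{ outside the box of }\omega.\tag{3.3}$$

*Step 2: the other variables.* Keeping $\zeta$ fixed, let $(d,o,y)$ minimize $\Phi$ subject to $\phi_t\ge-\tau_t$ for

- all $t$ of type $O$;
- all $t\in S$ of type $W$;
- $t=A_{\omega,\ell}$, if this constraint belongs to $S$.

Call this quadratic program $(Q)$. The origin is feasible, so $\Phi\le KM$, which proves (ii).

Raising a variable $o_D$ or lowering a variable $d_{\ell'}$ preserves feasibility. Hence $o_D\ge0$ and $d_{\ell'}\le1$ at the minimizer. Replacing $(d_{\ell'},y_{\ell'})$ by zero then also preserves feasibility, so $d_{\ell'}\ge0$.

From (3.2) and (3.3) we obtain the following observation.

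(∗) If $\omega'$ lies in the box of $\omega$ and $d_{\ell'}\le1$, the choice $y_{\ell'}=2b_{\omega'}$ satisfies every constraint $W$ of layer $\ell'$, except possibly $W_{\omega',\ell'}$. If $(\omega',\ell')=(\omega,\ell)$ and $o\ge0$, it also satisfies $A_{\omega,\ell}\ge0$.

Call a layer $\ell'$ *complete* if $S$ contains $W_{\omega',\ell'}$ for all $\omega'$ in the box of $\omega$. All layers $\ell'<\ell$ are complete. Summing the $L$ constraints of a complete layer gives $d_{\ell'}\le V_\omega$, and then $y_{\ell'}=0$ is feasible. By minimality,

$$d_{\ell'}\le V_\omega\le\xi\quad\text{and}\quad y_{\ell'}=0\qquad\text{for complete layers }\ell'.\tag{3.4}$$

For incomplete layers, including $\ell$, observation (∗) gives $\|y_{\ell'}\|^2\le20$. In particular,

$$|a_{\omega'}^\top y_{\ell'}|\le7\qquad\text{for all }\omega',\ell'.\tag{3.5}$$

Now replace $y_\ell$ by $2b_\omega$, and replace $o_D$ by $\min\{o_D,\xi\}$ for $D\in\mathcal D_\ell$. The new point is feasible by (∗) and (3.4). Minimality gives $K_1(o_D^2-\xi^2)\le20$, and so

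$$o_D\le2\xi\qquad\text{for all }D\in\mathcal D_\ell.\tag{3.6}$$

Alternatively, replace $y_\ell$ by $2b_\omega$, replace $d_\ell$ by $1$, and replace $o_D$ by $\max\{o_D,1\}$ for the blocks containing $\ell$. This point is feasible too. Thus $K(1-d_\ell)^2\le20+HK_1$, that is,

$$d_\ell\ge3/4.\tag{3.7}$$

*Step 3: proof of* (i). It remains to check the constraints $A_{\omega',\ell'}$ with $(\omega',\ell')\ne(\omega,\ell)$.

- If $\omega'\ne\omega$, then $A_{\omega',\ell'}\ge10-7-1>0$ by (3.3) and (3.5).
- If $\ell'<\ell$, then $A_{\omega,\ell'}\ge U_\omega-V_\omega\ge0$ by (3.4).
- If $\ell'>\ell$, some block $D\in\mathcal D_{\ell'}$ contains $\ell$. It satisfies $o_D\ge d_\ell-\tau\ge1/2$, so $A_{\omega,\ell'}\ge8-7-1=0$.

On the other hand, (3.3), (3.6) and (3.7) yield

$$A_{\omega,\ell}+W_{\omega,\ell}\le\xi+32H\xi-\tfrac34<-\tfrac12.$$

One of these two functions is therefore below $-1/4$.

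*Step 4: proof of* (iii). For the constraints of $(Q)$, take Karush–Kuhn–Tucker multipliers for the minimization of $\Phi/2$. Give multiplier zero to the other constraints of type $A$. Stationarity with respect to $d_{\ell'}$ reads

$$\sum_{D\ni\ell'}\mu(O_{D,\ell'})+\frac1L\sum_{\omega'}\mu(W_{\omega',\ell'})+\mu(A_{\omega,\ell'})=K(1-d_{\ell'})\le K,\tag{3.8}$$

where absent constraints have multiplier zero. So these multipliers sum to at most $KML$.

Let $\gamma_{e,j}$ be their total contribution to $\partial\mathcal L/\partial\zeta_{e,j}$. The partial derivatives of $U$ and $V$ are at most $40H$ in absolute value, and $V$ does not involve $\zeta_{e,j}$ for $j<q$. At most one constraint of type $A$ has a nonzero multiplier. Hence (3.8) gives

$$|\gamma_{e,j}|\le40HK\quad(j<q),\qquad|\gamma_{e,j}|\le40HK(1+M)\quad(j\ge q).$$

Since $M=4^q$, in both cases $|\gamma_{e,j}|\le80HK\lambda^{2j}$.

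Give $F_{e,j}^{-\omega_{e,j}}$ multiplier zero, and write the multiplier of $F_{e,j}^{\omega_{e,j}}$ as $sP\lambda^{2j}\nu_{e,j}$. The remaining equations in (iii) become

$$\nu_{e,j}=1+\frac{\omega_{e,j-1}\nu_{e,j-1}}{\lambda}+\frac{\beta_j\zeta_{e,j}-\gamma_{e,j}}{sP\lambda^{2j}},$$

where the middle term is absent for $j=0$. We use this recursion to define $\nu_{e,j}$. By the choice of $P$, its last term is at most $1/H$ in absolute value. As $2/\lambda+1/H=1$, induction gives $0\le\nu_{e,j}\le2$. □

### 3.3. The robust program.

We now scale the system so that its test points lie on the unit sphere, where the term $\alpha\theta(x)$ is constant.

*Proof of Proposition 3.1.* For $0<h\le1/(2kH)$, put $r_j:=\min\{h\lambda^j,1/(2kH)\}$. Let the coordinates of $x$ be

$$r_j\zeta_{e,j},\qquad h\sqrt K(1-d_\ell),\qquad h\sqrt{K_1}\,o_D,\qquad hy_\ell,$$

together with one more coordinate $z$. Their number is at most $13kHML\le n$. Any further coordinates are idle: they occur neither in the data nor in the objectives.

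Put $r_t:=r_j$ for $t=F_{e,j}^\sigma$, and $r_t:=h$ for the other constraints. Regard $r_t\phi_t$ as an affine function of $x$. Since $h\le r_j\le r_{j+1}\le1$, its coefficient vector, including the constant term, has norm at most $H^{C_1}$ for some $C_1=C_1(m)$. Fix

$$\kappa:=\tfrac14H^{-C_1},\qquad h:=\frac{2\varepsilon}{\kappa\tau}.$$

The numbers $K$, $P$, $1/\kappa$ and $h/\varepsilon$ are bounded by a power of $H$ whose exponent depends only on $m$. For large $C_0$, condition (3.1) therefore gives $h\le1/(2kH)$ and $h^2KM\le1/2$.

Define the nominal data by

$$\bar v_t^\top x-\bar w_t:=\sqrt2\alpha+\kappa r_t\phi_t.$$

Then $\|(\bar v_t,\bar w_t)\|\le\sqrt2\alpha+1/4\le1$, and

$$g_t(x)=\kappa r_t\phi_t+\alpha\big(\sqrt2-\theta(x)\big).\tag{3.9}$$

The point at which $\zeta$, $d$, $o$, $y$, $z$ and the idle coordinates vanish belongs to $X_\alpha(T)$.

Let $S$ omit a constraint of type $W$, and take its test point from Lemma 3.2. By part (ii), the squares of the corresponding coordinates of $x$ sum to at most $3/4$. We can thus complete them to a unit vector $x^*$, with $z=-s$ for some $s\in[1/2,1]$ and with idle coordinates zero. By (3.9) and part (i), $x^*$ belongs to

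$$Y:=\{x\in\mathbb B_n:\ g_t(x)\ge-\kappa r_t\tau_t,\ \forall t\in T'\}.$$

For some $t$, however, $g_t(x^*)\le-\kappa h/4<-\sqrt2\,\varepsilon$. Hence

$$x^*\notin X_{\alpha-\varepsilon}(T).\tag{3.10}$$

Since $\kappa r_t\tau\ge2\varepsilon$, we also have

$$X_\alpha(S)\cap X_{\alpha-\varepsilon}(T)\subset Y\subset X_\alpha(S).\tag{3.11}$$

Apply part (iii) with this $s$ and $\beta_j=(r_j/h)^2$. Put

$$\tilde\mu_t:=\frac{h^2\mu_t}{\kappa r_t},\qquad\bar\mu:=\sum_t\tilde\mu_t,\qquad c:=\sum_t\tilde\mu_t\bar v_t-x^*.$$

The multiplier bounds give, for some $C_2=C_2(m)$,

$$\alpha\bar\mu\le H^{C_2}\big(\alpha\varepsilon ML+\alpha\varepsilon2^J+\alpha\varepsilon^24^J\big)\le1,$$

where the last inequality follows from (3.1) for large $C_0$.

Convexity of $\theta$ gives $\sqrt2-\theta(x)\le(x^*)^\top(x^*-x)/\sqrt2$. Hence, for $x\in Y$,

$$\begin{aligned}0\le\sum_t\tilde\mu_t\big(g_t(x)-g_t(x^*)\big)&=(c+x^*)^\top(x-x^*)+\alpha\bar\mu\big(\sqrt2-\theta(x)\big)\\&\le c^\top(x-x^*)-\big(1-\tfrac1{\sqrt2}\big)(x^*)^\top(x^*-x).\end{aligned}$$

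The last inner product is positive on $\mathbb B_n\setminus\{x^*\}$. So $x^*$ is the unique minimizer of $c^\top x$ on $Y$.

It remains to choose the objectives. The vector $c$ is the gradient of $h^2\mathcal L-z^2/2$ with respect to $x$, evaluated at $x^*$. By part (iii), it has the form $c=s(c^0+u)$. Here $u$ is supported on the $k$ coordinates $r_J\zeta_{e,J}$, and $c^0$ does not depend on $S$. Explicitly, $c^0$ has entry $1$ at $z$, entry $Ph^2\lambda^{2j}/r_j$ at $r_j\zeta_{e,j}$ for $j<J$, and zeros elsewhere.

Only finitely many sets $S$, and so finitely many vectors $u$, occur. Let $u_1,\dots,u_m$ be the vertices of a $k$-simplex in those $k$ coordinates that contains all these vectors in its relative interior. Set $c_i:=c^0+u_i$. Every $c_i$ has $z$-entry $1$, so (1.2) holds. Each vector $c$ above is a combination of $c_1,\dots,c_m$ with positive coefficients.

Suppose now that $S$ is $\varepsilon$-safe. A minimizer of $c^\top x$ on $X_\alpha(S)$ is efficient, so it belongs to $Y$ by (3.11). It then minimizes $c^\top x$ on $Y$, and therefore equals $x^*$. This contradicts (3.10). Every safe set thus contains all the constraints of type $W$. □

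**Theorem 3.3. [Optimality of the bound]** *For each $m\ge2$ there are $C,\varepsilon_0>0$ with the following property. Whenever*

$$0<\varepsilon\le\varepsilon_0,\qquad\varepsilon\le\alpha\le\tfrac12,\qquad C\log(1/\varepsilon)\le n\le\frac1{\alpha\varepsilon},$$

*there is a program satisfying (1.2) in which every $\varepsilon$-safe set $S$ has*

$$|S|\ge\frac{n^{2/(m+1)}\big(\sqrt\alpha\,\varepsilon\big)^{-(m-1)}}{\log^C(1/\varepsilon)}.$$

*Proof.* Enlarge $C_0$ so that $3^{C_0-1}\ge13k$. Put $H:=\lceil2\log_2(1/\varepsilon)\rceil+1$ and

$$J:=\Big\lfloor\log_2\frac{H^{-C_0}}{\sqrt\alpha\,\varepsilon}\Big\rfloor,\qquad q:=\max\Big\{1,\Big\lfloor\frac{\log_2(H^{-C_0}n)}{k+2}\Big\rfloor\Big\}.$$

For small $\varepsilon$ we have

$$2^q\le\varepsilon^{-2/3}\le2^J\le\varepsilon^{-3/2}.$$

Consequently $q\le J$, $H\ge\max\{J+1,2q+1\}$ and $H^{C_0}\varepsilon2^q\le1$. The condition on $\sqrt\alpha\,\varepsilon2^J$ in (3.1) holds by definition.

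If $q>1$, the other two conditions in (3.1) follow from $2^{(k+2)q}\le H^{-C_0}n$ and $n\le1/(\alpha\varepsilon)$. If $q=1$, they follow from $n\ge C\log(1/\varepsilon)$ and $\varepsilon\le\varepsilon_0$. Proposition 3.1 now gives

$$|S|\ge2^{kJ}4^q\ge\Big(\frac{H^{-C_0}}{2\sqrt\alpha\,\varepsilon}\Big)^k\cdot\frac14\big(H^{-C_0}n\big)^{2/(k+2)},$$

which is the claimed bound. □

The same construction answers question III.

**Corollary 3.4. [Programs without uncertainty]** *For each $m\ge2$ there is $C$ such that, for every $n\ge C$, some program with $\alpha=0$ satisfies (1.2) and has no $n^{-C}$-safe set with fewer than $2^{n/C}$ elements.*

*Proof.* Apply Proposition 3.1 with $q=1$, $H=\lfloor n/(13k\,2^{k+2})\rfloor$, $J=H-1$ and $\varepsilon=n^{-C}$. □

**Remark 3.5.** The proofs use only weighted sums with positive weights. Both lower bounds therefore remain valid if Definition 1.1 is imposed only on properly efficient solutions.

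**Remark 3.6.** We have not determined the logarithmic factor in Theorem 3.3, nor the exact order when $n$ lies outside its range. Some restriction is needed at each end. For very large $n$, the bound (2.3) is smaller than (1.3). For fixed $n<2(m-1)$, so is the bound $O(\varepsilon^{-n/2})$ recalled in Section 1.

## Appendix.

The following standard facts were used above.

**Lemma A.1.**

(i) *A weakly efficient point for linear objectives on a convex set minimizes some convex combination of the objectives. A minimizer of a combination with positive coefficients is properly efficient, and hence efficient.*

(ii) *If a family of compact convex subsets of $\mathbb R^n$ has empty intersection, then so does a subfamily with at most $n+1$ members.*

(iii) *Let $\Sigma$ be a sphere of radius $2$ in a Euclidean space of dimension between $1$ and $k+1$, and let $0<\delta\le1$. Then $\Sigma$ has a $\delta$-net with at most $C\delta^{-k}$ points. For each $p_0\in\Sigma$, the set $\{p\in\Sigma:\|p-p_0\|\le\delta\}$ has uniform probability at least $\delta^k/C$.*

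(iv) *For each integer $N\ge1$, there are $2^N$ unit vectors in $\mathbb R^{12N}$ with pairwise inner products at most $1/2$.*

*Proof.* For (i), see [10, Chapter 3]. Statement (ii) is Helly's theorem. The first part of (iii) is the usual volume estimate, and the second follows from it by symmetry. For (iv), choose independent random sign vectors and normalize them. By Hoeffding's inequality, a given pair fails with probability at most $\exp(-3N/2)$, and $4^N\exp(-3N/2)<1$. □
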